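# Exact dissipation limits for harvesting information from hidden variables in linear environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor often needs information about variables it cannot touch, and must extract it from accessible ones at a limited rate of dissipation. This trade-off is usually computed by tuning a chosen sensor. Here we optimize over the sensors themselves. For linear Langevin environments with nondegenerate noise, we prove that one convex set of matrices constrains every Markov probe without back-action, nonlinear and of any size, under the second law and mild regularity conditions. When the environment has no redundant variables, we obtain the exact Pareto front between dissipation and three quantities: the mean-square error on any linear variable, the information on future values of the signal, and the information on a single active force driving a passive accessible network. Periodically driven harmonic traps with switchable, unbounded mobility approach these fronts. For the two information measures, a spectral formula gives the best ratio of information to dissipation. For the membrane model of Nicoletti and Busiello we find the front in closed form. Wherever its optimal design uses memory, autonomous finite-state networks with smooth rates fall short by a margin that does not vanish with their size.

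---

Accurate sensing consumes energy [1,2], and the variable that matters to a sensor is often hidden behind the one it measures. Nicoletti and Busiello asked how much information on hidden degrees of freedom can be transduced through accessible ones on a given energy budget [3]. They optimized the coupling of a single linear probe, and a later study treated a chemical readout [4]. A front obtained in this way describes one architecture, and leaves open how much better another could do. General results have a different limitation. Dissipation is bounded below by nonpredictive information and by the learning rate [5,6], but the latter does not by itself measure the quality of sensing [7]. Other inequalities relate dissipation to information on a directly coupled finite-state signal [8], to the Fisher information of the probe [9], or to its lag [10], and do not determine the optimum for a hidden target. Exact results exist for linear filters and particular circuits [11,12], and for Gaussian problems in which the resource is compressed or transmitted information [13,14].

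In this Letter, we determine the trade-off over all probes in linear environments. A probe coupled only to accessible variables cannot increase, by its own transitions, its Fisher information along hidden directions. This yields a Riccati inequality for every nonlinear probe. We show that the inequality becomes an equality at the optimum for three broad classes of tasks, and we construct probes that approach it. We then derive the least dissipation per unit of information, solve the model of Ref. [3] completely, and show that autonomous networks pay an additional cost for memory.

Our running example is the environment of Ref. [3], a membrane coordinate $x$ pushed by a hidden active force $\eta$:

$$\dot x=-x+\sigma\eta+\sqrt2\,\xi_x,\qquad \dot\eta=-\gamma\eta+\sqrt{2\gamma}\,\xi_\eta . \tag{1}$$

Here $\sigma,\gamma>0$ and the $\xi$ are independent white noises. In general, the environment is a stationary process $z=(x,\eta)\in\mathbb R^d$, with any number of accessible and hidden components:

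$$\dot z=-Az+\sqrt{2D}\,\xi,\qquad A\Sigma+\Sigma A^T=2D. \tag{2}$$

We assume that $D>0$ and that the eigenvalues of $A$ have positive real parts, so $\Sigma$ is the covariance of $z$. Write $x=E^Tz$ and $B=\Sigma E$. The environment is *minimal* if $(E^T,A)$ is observable and $(A,B)$ is controllable. This generic condition says that all $d$ variables are needed to represent the autocorrelation $E^Te^{-At}B$ of $x$.

A *probe* has a state $y$ in a Polish space, with entropy $H$ taken relative to a fixed reference measure. It starts independently of the environment and does not act on it. Given the path of $x$, it is a Markov process, possibly time-dependent. Its transitions and its entropy flow to the reservoirs during a time interval depend on $z$ only through $x$ on that interval. Let $y^\delta$ be the same probe driven by the sampled signal $x_{\delta\lfloor t/\delta\rfloor}$. We require:

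* **(H1) Second law.** If $x$ is constant on $[s,t)$, the mean entropy flow is at least $H(y_s)-H(y_t)$, for any law of $y_s$ for which these are finite.
* **(H2) Continuity.** As $\delta\to0$, the mean entropy flow of $y^\delta$ on $[0,T]$ tends to that of $y$, and $(z_t,y^\delta_{\delta\lceil t/\delta\rceil})\to(z_t,y_t)$ in law.
* **(H3) No entropy sink.** $H(y^\delta_t)$ is bounded above uniformly in $t$ and $\delta$, and $H(y^\delta_t|z_s)>-\infty$.

These conditions cover the usual jump and overdamped Langevin models. The dissipation $\dot S$ is the upper long-time rate of mean entropy flow, with $k_B=1$. It is the quantity called $\dot S_a$ in Ref. [3].

A *target* is a vector $\theta_t=Lz_t+N_t$ with covariance $\Sigma_\theta>0$. Here $L\ne0$, and $N_t$ is Gaussian with covariance $\Gamma\ge0$, independent of the history of $(z,y)$ up to time $t$. The hidden variable $\eta$ is one example. A target is *predictive* if its components are finite linear combinations of values $x_{t+s}$ with $s\ge0$. Let $I_\theta$ be the lower long-time average of $I(y_t;\theta_t)$. Let $\mathcal E_\theta$ be the upper long-time average of the least mean-square error in estimating $\theta_t$ from $y_t$.

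For a symmetric matrix $K>0$, with $\operatorname{sym}X=(X+X^T)/2$, define

$$C(K)=\operatorname{tr}(DK)-\operatorname{tr}A,\qquad R(K)=\big[\operatorname{sym}(KA)-KDK\big]_{\eta\eta},$$

$$P_\theta(K)=LK^{-1}L^T+\Gamma,\qquad \mathcal I_\theta(K)=\frac12\log\frac{\det\Sigma_\theta}{\det P_\theta(K)}. \tag{3}$$

The central object is the convex set

$$\mathcal K=\{K:\ K\ge\Sigma^{-1},\ R(K)\ge0\}. \tag{4}$$

**Theorem 1.** *For every probe with $\dot S<\infty$ there is $K\in\mathcal K$ such that, for all targets at once,*

$$\dot S\ge C(K),\qquad I_\theta\le\mathcal I_\theta(K),\qquad \mathcal E_\theta\ge\operatorname{tr}P_\theta(K). \tag{5}$$

All proofs are in the Supplemental Material. The matrix $K$ is the time-averaged Fisher matrix of $z$ given $y$, and $C(K)$ is the learning rate. Fisher information is known to govern the loss of information in filters [15], and to obey Riccati recursions for a given observation channel [16]. In Eq. (4) no channel is specified. Only the hidden block of the Riccati expression survives, and it constrains all probes.

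The slack $R(K)$ accounts for discarded information on the hidden variables. We call $K\in\mathcal K$ *lossless* if $R(K)=0$, and write $\mathcal K_0$ for the set of these matrices.

**Theorem 2.** *In a minimal environment, for every $K\in\mathcal K$ there is a sequence of probes with*

$$\dot S\to C(K)+\operatorname{tr}\big[(K_{\eta\eta})^{-1}R(K)\big] \tag{6}$$

*and with $\liminf I_\theta\ge\mathcal I_\theta(K)$ and $\limsup\mathcal E_\theta\le\operatorname{tr}P_\theta(K)$ for all targets. Each consists of $2d$ overdamped coordinates with time-periodic harmonic potentials and mobilities.*

The construction adapts the write-and-erase cycle of Ref. [17]. As is usual for Landauer-type limits, the protocol is supplied externally, and the mobilities can be switched off or made arbitrarily large.

The two theorems match on $\mathcal K_0$, so the remaining question is whether a nonlinear probe can profit from the rest of $\mathcal K$. We call the environment an *actively forced network* if $\eta$ is a scalar, $A_{\eta x}=0$, $D_{x\eta}=0$, and $D_{xx}^{-1}A_{xx}$ is symmetric. The accessible variables, of any number, then obey detailed balance when the force is off. Equation (1) is the simplest case.

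**Theorem 3 (exact fronts).** *Let the environment be minimal and $\ell>0$. For every target,*

$$\inf_{\text{probes}:\ \dot S\le\ell}\mathcal E_\theta=\min_{K\in\mathcal K_0,\ C(K)\le\ell}\operatorname{tr}P_\theta(K). \tag{7}$$

*For every predictive target, and for $\theta=\eta$ in an actively forced network,*

$$\sup_{\text{probes}:\ \dot S\le\ell}I_\theta=\max_{K\in\mathcal K_0,\ C(K)\le\ell}\mathcal I_\theta(K). \tag{8}$$

*Each right-hand side is the value of an explicit convex program in one $d\times d$ matrix.*

Thus neither nonlinearity nor additional states can improve on harmonic probes. The proof uses the fact that the hidden variables cannot be seen. Many hidden models produce the same signal $x$ [18], and a probe must obey Theorem 1 in all of them. In an extremal model, slack can always be converted into precision at no cost.

This also bears on the gap, found in Ref. [3], between ideal objectives and those built from accessible trajectories. In Eq. (1), the conditional mean of $x_{t+s}-e^{-s}x_t$ given $z_t$ is proportional to $\eta_t$, for any $s>0$. Minimizing the prediction error of this accessible quantity at fixed $\dot S$ therefore selects the same $K$ as maximizing $I_\eta$.

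The best conversion of dissipation into information can be read directly from correlation functions. Define

$$S_x(\omega)=\int_{-\infty}^{\infty}e^{-i\omega t}\langle x_tx_0^T\rangle dt,\qquad \chi(\omega)=\int_0^\infty e^{-i\omega t}\langle\theta_tx_0^T\rangle dt .$$

**Theorem 4.** *Under the assumptions of Eq. (8), every probe satisfies*

$$I_\theta\le\beta\,\dot S,\qquad \beta=\sup_{\omega\in\mathbb R,\ u\ne0}\frac{u^*\chi(\omega)^*\Sigma_\theta^{-1}\chi(\omega)u}{u^*S_x(\omega)u}, \tag{9}$$

*where $u$ ranges over complex vectors. No smaller constant is valid.*

For a scalar signal and target, the least dissipation rate per nat held is thus $\Sigma_\theta\inf_\omega S_x/|\chi|^2$.

We now return to the membrane. Set $c=\langle x\eta\rangle=\sigma/(1+\gamma)$, $\nu=\langle x^2\rangle=1+\sigma c$, and

$$\rho=\sqrt{\gamma^2+\gamma\sigma^2},\qquad \ell_c=\frac{(1+\gamma)\min(1,\rho)}{|1-\rho|},$$

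with $\ell_c=\infty$ at $\rho=1$.

**Corollary.** *For Eq. (1), the supremum $I^*(\ell)$ of $I_\eta$ over all probes with $\dot S\le\ell$ is given by*

$$e^{-2I^*(\ell)}=\begin{cases}1-\dfrac{c^2\ell}{1+\nu\ell}, & \ell\le\ell_c,\ \rho\ge1,\\[3mm] 1-\dfrac{c^2\ell(1+\ell)}{(\gamma+\ell)(\nu\ell+\gamma+\sigma^2)}, & \ell\le\ell_c,\ \rho<1,\\[3mm] \dfrac{\rho-\gamma}{\sigma^2}\Big(2+\dfrac{\rho-\gamma}{1+\gamma+\ell}\Big), & \ell\ge\ell_c .\end{cases} \tag{10}$$

The three branches correspond to three designs. In the first, the best probe holds a noisy instantaneous copy of $x$, and the autonomous probe of Ref. [3] approaches the front when made fast. In the second, it holds the equivalent of a noiseless running average of $x$, with averaging rate exactly $\ell$. Above $\ell_c$ it stores two independent features. Its error approaches the Kalman–Bucy value $2(\rho-\gamma)/\sigma^2$ only as $1/\ell$. The initial slope of the front is $\beta=\frac{c^2}{2}\max(1,\rho^{-2})$. For $\sigma=1$ and $\gamma=1/5$, the parameters of Fig. 1 in Ref. [3], this is $3.4$ times the initial slope for the probe studied there.

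Finally, we ask whether the periodic protocol can be dispensed with. An *autonomous network* is a probe on a finite connected graph with time-independent rates $k_{yy'}(x)$ in both directions of each edge. We assume that each $\log k_{yy'}$ is bounded, with bounded derivatives of all orders. A jump carries the entropy flow $\log(k_{yy'}/k_{y'y})$. A *hidden direction* is a vector $a$ with $E^Ta=0$.

**Theorem 5.** *There is $\kappa>0$, depending only on $A$ and $D$, such that for every autonomous network the matrix in Theorem 1 can be chosen with*

$$a^TR(K)a\ \ge\ \kappa\,\frac{|(K-\Sigma^{-1})a|^2}{1+\dot S} \tag{11}$$

*for all hidden directions $a$. In the model of Eq. (1), if $\ell>\ell_c$, or if $\rho<1$ and $\ell>0$, the supremum of $I_\eta$ over all autonomous networks with $\dot S\le\ell$ is strictly smaller than $I^*(\ell)$.*

The constant $\kappa$ does not depend on the number of states or on the size of the rates. For the membrane, external timing is therefore a resource whenever the optimal design uses memory.

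In summary, for minimal linear environments we have reduced the optimization over all probes to a convex program, for estimation, for prediction, and for information on an active force. Equations (9) and (10) provide benchmarks for a measured sensor that require no knowledge of its mechanism.

Two questions remain open. For mutual information on hidden targets outside the cases of Eq. (8), Theorem 1 gives a bound that we have shown to be exact only when it has a lossless maximizer. The exact front for autonomous networks is also unknown. Feedback onto the signal and nonlinear environments lie outside our assumptions.

## Supplemental Material

### A. Preliminaries

*Examples of probes.* Consider finite-state probes whose rates and log-ratios of rates are bounded and continuous in $x$. Then (H1) is the nonnegativity of entropy production, (H2) follows by coupling and dominated convergence, and (H3) is immediate. Consider next overdamped probes with bounded state-independent mobility, $C^1$ Lipschitz forces, a Gaussian initial state, and uniformly bounded second moments. Here (H1) is again standard and (H2) follows from Grönwall's inequality. Condition (H3) follows from the Gaussian maximum-entropy bound and the bounded divergence of the drift.

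*Identities.* Write $K=\Sigma^{-1}+J$ and $J=\Sigma^{-1}X\Sigma^{-1}$. Let $\tilde A=\Sigma A^T\Sigma^{-1}=2D\Sigma^{-1}-A$ be the drift matrix of the time-reversed environment. Equation (2) gives $C(K)=\operatorname{tr}(DJ)$ and

$$R(K)=-\big[\operatorname{sym}(J\tilde A)+JDJ\big]_{\eta\eta}=-\big[\Sigma^{-1}\operatorname{sym}(AX)\Sigma^{-1}+JDJ\big]_{\eta\eta}. \tag{S1}$$

For a symmetric $P$ with $P_{xx}>0$, set

$$M=\Sigma-P,\qquad \Delta=\operatorname{sym}(AM)=D-\operatorname{sym}(AP),$$

$$b=P_{\eta x}P_{xx}^{-1},\qquad U=(-b,\ \mathbb 1),\qquad V=UPU^T,\qquad F=A_{\eta\eta}-bA_{x\eta}.$$

Here $V$ is the Schur complement of $P_{xx}$, and $UP=(0,V)$. Hence

$$U\Delta U^T=UDU^T-\operatorname{sym}(FV). \tag{S2}$$

If $P=K^{-1}>0$, then $K=EP_{xx}^{-1}E^T+U^TV^{-1}U$ and $K_{\eta\eta}=V^{-1}$. Since $R=-(K\Delta K)_{\eta\eta}$ and $C=\operatorname{tr}(K\Delta)$, we obtain

$$VRV=-U\Delta U^T,\qquad C+\operatorname{tr}(VR)=\operatorname{tr}(P_{xx}^{-1}\Delta_{xx}). \tag{S3}$$

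*Fisher matrices.* For a smooth positive conditional density, let $s=-\nabla_z\log p(z|y)$ and $K_{z|y}=\langle ss^T\rangle$. The first part of the next lemma is the classical data-processing argument of Ref. [19].

**Lemma.** *Suppose that $K=K_{z|y}$ is finite. Let $\theta=Lz+N$, where $N\sim\mathcal N(0,\Gamma)$ is independent of everything else and $LL^T+\Gamma>0$. If $u=Lv+\Gamma g$, then*

$$u^TK_{\theta|y}u\le v^TKv+g^T\Gamma g. \tag{S4}$$

*If $v$ is a hidden direction, the same bound holds for $K_{\theta|y'}$, where $y'$ is drawn from any kernel $q(dy'|x,y)$.*

*Proof.* Let $\psi(\theta,y)$ be bounded with bounded continuous gradient in $\theta$. Integrate by parts in $z$ along $v$ and in $N$ along $\Gamma g$. This gives

$$\langle u\cdot\nabla_\theta\psi\rangle=\langle(v\cdot s+g\cdot N)\psi\rangle .$$

The score of $\theta$ along $u$ is therefore the conditional mean of $v\cdot s+g\cdot N$ given $(\theta,y)$, and Jensen's inequality gives Eq. (S4). If $v$ is hidden, $q$ is constant along $v$, so the same integration by parts applies to $\int\psi(\theta,y')q(dy'|x,y)$. ∎

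For fixed $u$, the minimum of the right side of Eq. (S4) is $u^TP_\theta(K)^{-1}u$. Hence $K_{\theta|y}\le P_\theta(K)^{-1}$. As a minimum of affine functions, $P_\theta(K)^{-1}$ is concave in $K$. It follows that $\mathcal I_\theta$ is concave and $\operatorname{tr}P_\theta$ is convex.

Stam's inequality [19] states that a density with Fisher matrix $K_0$ has entropy at least $\frac12\log\det(2\pi eK_0^{-1})$. The Cramér–Rao inequality states that its covariance is at least $K_0^{-1}$. Averaging both over $y$ with Jensen's inequality gives

$$I(y;\theta)\le\mathcal I_\theta(K_{z|y}),\qquad \big\langle|\theta-\langle\theta|y\rangle|^2\big\rangle\ge\operatorname{tr}P_\theta(K_{z|y}). \tag{S5}$$

### B. Proof of Theorem 1

Fix $T$ and $\delta=T/n$. Put $t_k=k\delta$, $Z_k=z_{t_k}$, $Y_k=y^\delta_{t_{k+1}}$ and $Y_{-1}=y_0$. Then $Y_k$ is drawn from a kernel that depends only on $Y_{k-1}$ and $x_{t_k}$. For $h>0$,

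$$z_{t_k+h}=e^{-Ah}Z_k+N_h,$$

where $N_h$ is independent of $(Z_k,Y_k)$ and has covariance $\Sigma_h=2Dh+O(h^2)$. For $t\in(t_k,t_{k+1}]$, let $K(t)=K_{z_t|Y_k}$, and put $K(0)=\Sigma^{-1}$. The conditional densities are Gaussian convolutions, so they are smooth, and $\Sigma^{-1}\le K(t)\le\Sigma_{t-t_k}^{-1}$. Let $\bar K=T^{-1}\int_0^TK(t)dt$.

*Dissipation.* Apply (H1) on $[t_k,t_{k+1})$ conditionally on $Z_k$, and sum over $k$. The mean entropy flow on $[0,T]$ is at least

$$\sum_{k=0}^{n-1}\big[H(Y_{k-1}|Z_k)-H(Y_k|Z_k)\big]=H(y_0)-H(Y_{n-1}|Z_n)+\sum_{k=0}^{n-1}\big[I(Y_k;Z_k)-I(Y_k;Z_{k+1})\big].$$

Given $Y_k$, the law of $z_t$ follows the Fokker–Planck equation of the environment. The de Bruijn identity for its relative entropy to the stationary law, averaged over $Y_k$, reads

$$-\frac{d}{dt}I(Y_k;z_t)=\operatorname{tr}\big[D(K(t)-\Sigma^{-1})\big].$$

Also $I(Y_k;Z_k)\ge I(Y_k;z_t)$. By (H3), the entropy flow is therefore at least $TC(\bar K)-c_0$, with $c_0$ independent of $T$ and $\delta$. In particular $K(t)$ is integrable.

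*The Riccati inequality.* Fix a hidden direction $a$ and any vector $g$. Define the affine function

$$\Phi(K)=a^TK(Aa-2Dg)+g^TDg .$$

For $t_k<t<t+h\le t_{k+1}$, apply Eq. (S4) with $\theta=z_{t+h}$, $u=a$ and $v=e^{Ah}(a-\Sigma_hg)$. This gives

$$a^T[K(t+h)-K(t)]a\le2h\,\Phi(K(t))+O(h^2),$$

uniformly on compact subsets of $(t_k,t_{k+1}]$. Equation (S4) with $g=0$ shows that $e^{-A^Tt}K(t)e^{-At}$ is nonincreasing on this interval. So $K$ is Riemann integrable on these subsets, and the inequality can be integrated.

Across $t_k$, use the second part of the Lemma with $y=Y_{k-1}$, $y'=Y_k$ and $u=v=a$. The noise vector is now $\Sigma_h^{-1}(1-e^{-Ah})a=O(1)$, so

$$a^TK(t_k+h)a\le a^TK(t_k)a+O(h).$$

Combining the two estimates over all intervals,

$$0\le a^T[K(T)-\Sigma^{-1}]a\le2T\,\Phi(\bar K).$$

The choice $g=\bar Ka$ gives $a^TR(\bar K)a\ge0$. Hence $\bar K\in\mathcal K$.

*Limits.* By Eq. (S5) and Jensen's inequality, the time-averaged information of the variables $Y_k$ is at most $\mathcal I_\theta(\bar K)$, and their time-averaged error is at least $\operatorname{tr}P_\theta(\bar K)$. Since $D>0$, the sublevel sets of $C$ in $\mathcal K$ are compact. Let $\delta\to0$ along a sequence on which $\bar K$ converges.

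Under the convergence in (H2), mutual information is lower semicontinuous. The least mean-square error is upper semicontinuous, because it is an infimum over bounded continuous estimators and the law of $\theta$ is fixed. Fatou's lemma transfers both bounds to $y$ on $[0,T]$, and (H2) transfers the bound on the entropy flow. A further limit point as $T\to\infty$ satisfies Eq. (5). ∎

### C. Proof of Theorem 2

*Reduction to strict inequalities.* Take $d$ distinct numbers $s_j>0$ and put $B_j=(A+s_j)^{-1}B$. By controllability, $X^\circ=\sum_jB_jB_j^T>0$. We have $AB_j=B-s_jB_j$ and $\Sigma^{-1}B=E$. The part of Eq. (S1) that is linear in $X^\circ$ is therefore

$$\sum_js_j\big[\Sigma^{-1}B_jB_j^T\Sigma^{-1}\big]_{\eta\eta}>0. \tag{S6}$$

A small multiple of $X^\circ$ thus satisfies both inequalities of Eq. (4) strictly. Since $R$ is concave, such points are dense in $\mathcal K$. By continuity we may assume that $K>\Sigma^{-1}$ and $R(K)>0$.

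*An ideal update.* Let $P=K^{-1}$ and $M=\Sigma-P>0$. Suppose that $y\sim\mathcal N(0,M)$ and that $z_0-y\sim\mathcal N(0,P)$ is independent of $y$. Freeze $y$ for a time $\delta$. The covariance of $z_\delta$ given $y$ is

$$P(\delta)=P+2\delta\Delta+O(\delta^2).$$

Its inverse has hidden block $K_{\eta\eta}+2\delta R+O(\delta^2)$. For small $\delta$, the covariance $V_\delta$ of $\eta_\delta$ given $(x_\delta,y)$ therefore satisfies $V_\delta<V$. Equivalently, $\operatorname{diag}(0,V_\delta)<P$.

It follows that $\hat z=\langle z_\delta|x_\delta,y\rangle$ has covariance $\hat M=\Sigma-\operatorname{diag}(0,V_\delta)>M$. Define

$$y'=M\hat M^{-1}\hat z+N',$$

where $N'$ is independent Gaussian noise with covariance $M-M\hat M^{-1}M>0$. Then $\langle y'y'^T\rangle=\langle y'z_\delta^T\rangle=M$, so $(z_\delta,y')$ has the same law as $(z_0,y)$. The update uses only $x_\delta$ and $y$.

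*Implementation.* Use two registers in $\mathbb R^d$. One holds $y$, and the other is blank, meaning independent and standard normal. In a *stroke*, one register $r$ has mobility $\mu/\tau$ for a time $\tau$, while the other has zero mobility. Let $u$ denote $x$ together with the frozen register. The potential is

$$\mathcal U_\lambda=\tfrac12(r-G_\lambda u)^T\Gamma_\lambda^{-1}(r-G_\lambda u),\qquad\lambda=t/\tau\in[0,1],$$

with $G_\lambda$ and $\Gamma_\lambda>0$ affine in $\lambda$.

Let $\tau\to0$, which freezes $x$ during the stroke, and then let $\mu\to\infty$. The solution of the linear Langevin equation for $r$ tends to $\mathcal N(G_\lambda u,\Gamma_\lambda)$ for every $\lambda>0$, with bounded second moments. The mean work $\int\langle\partial_\lambda\mathcal U_\lambda\rangle d\lambda$ tends to $\frac12\log(\det\Gamma_0/\det\Gamma_1)$. If $r$ initially has conditional law $\mathcal N(G_0u,\Gamma_0)$, the mean energy is $d/2$ at both ends. The limiting heat then equals the decrease of $H(r|u)$.

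The first stroke takes the blank register to the law of $y'$ given $(x_\delta,y)$. The second takes the old register from the law of $y$ given $(x_\delta,y')$ to the blank law. All these laws are nondegenerate Gaussians. The registers then exchange roles. Since $H(y')=H(y)$, the limiting heat per update is

$$H(y|x_\delta,y')-H(y'|x_\delta,y)=I(y';x_\delta)-I(y;x_\delta)=\frac12\log\frac{\det P_{xx}(\delta)}{\det P_{xx}}. \tag{S7}$$

*Finite parameters.* For finite $\tau$ and $\mu$, one cycle acts on $z$ and the registers as a linear map with independent Gaussian noise. Its mean heat is affine in the initial covariance. All coefficients converge in the limits above.

The limiting recursion has a stationary covariance and nondegenerate noise, so its spectral radius is below one. Nearby recursions are therefore stable, and their periodic covariances and heats converge to the ideal ones. The strokes occupy a vanishing fraction of the time. Finally let $\delta\to0$. The covariance of $z$ given the active register tends to $P$ throughout the waiting period. Equation (S7) divided by $\delta$ tends to $\operatorname{tr}(P_{xx}^{-1}\Delta_{xx})$, which is Eq. (6) by Eq. (S3). ∎

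### D. Proof of Theorem 3

*Equivalent environments.* Suppose that $\Sigma'>0$ satisfies $\Sigma'E=B$ and $D'=\operatorname{sym}(A\Sigma')\ge0$. The environment $(A,D')$ has covariance $\Sigma'$. In both environments $\langle z_{t+s}x_t^T\rangle=e^{-As}B$ for $s\ge0$. So $x$ has the same law, and the conditional mean of $z_t$ is the same functional of the past of $x$.

A given probe therefore has the same $\dot S$, the same predictive informations and the same estimator $\langle z_t|y_t\rangle$ in both. A predictive target also has the same $L$ and $\Sigma_\theta$. For any target, the error is $\operatorname{tr}\Sigma_\theta-\langle|L\langle z|y\rangle|^2\rangle$. If $D'>0$, Theorem 1 thus provides $K'\in\mathcal K'$ with $C'(K')\le\dot S$, and it bounds all errors and all predictive informations in the original environment through

$$P_\theta=\Sigma_\theta-LML^T,\qquad M=\Sigma'-K'^{-1}. \tag{S8}$$

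*An extremal environment.* Changes of variables $\eta\to\eta-Gx$ preserve hidden directions, $C$ and $R$. We may therefore assume $D_{x\eta}=0$. The pair $(A_{x\eta},A_{\eta\eta})$ is observable and $D_{\eta\eta}>0$. By the standard existence theorem [20], the Riccati equation

$$A_{\eta\eta}\Pi+\Pi A_{\eta\eta}^T+2D_{\eta\eta}-\tfrac12\Pi A_{x\eta}^TD_{xx}^{-1}A_{x\eta}\Pi=0$$

has a solution $\Pi>0$ for which $\Lambda=A_{\eta\eta}-GA_{x\eta}$ has all eigenvalues in the open left half-plane, where $G=\frac12\Pi A_{x\eta}^TD_{xx}^{-1}$.

Take $\Sigma'=\Sigma+\operatorname{diag}(0,\Pi)$. Then $D'_{xx}=D_{xx}$, $D'_{\eta x}=GD_{xx}$ and $D'_{\eta\eta}=GD_{xx}G^T$. In the coordinates $(x,\eta-Gx)$ we have $D'=\operatorname{diag}(D_{xx},0)$, and

$$C'(K)=\operatorname{tr}(D_{xx}K_{xx})-\operatorname{tr}A,$$

$$R'(K)=\operatorname{sym}(K_{\eta\eta}\Lambda+K_{\eta x}A_{x\eta})-K_{\eta x}D_{xx}K_{x\eta}. \tag{S9}$$

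Since $D'$ is singular, we apply Theorem 1 to the equivalent environments $\Sigma^\lambda=(1-\lambda)\Sigma+\lambda\Sigma'$ with $\frac12\le\lambda<1$. They satisfy $D^\lambda>0$ and $D^\lambda\ge\lambda D'$. For the resulting matrices $K^\lambda$, the dissipation bound controls $K^\lambda_{xx}$. Completing the square in $R^\lambda\ge0$ gives

$$\operatorname{sym}(K^\lambda_{\eta\eta}\Lambda)\ge-\frac1{4\lambda}A_{x\eta}^TD_{xx}^{-1}A_{x\eta}.$$

This bounds $K^\lambda_{\eta\eta}=-2\int_0^\infty e^{\Lambda^Tt}\operatorname{sym}(K^\lambda_{\eta\eta}\Lambda)e^{\Lambda t}dt$. A limit point as $\lambda\to1$ is a matrix $K'\in\mathcal K'$ with $C'(K')\le\dot S$ that bounds the probe through Eq. (S8).

*Removing the slack.* Add to $K'_{\eta\eta}$ the matrix

$$2\int_0^\infty e^{\Lambda^Tt}R'(K')e^{\Lambda t}dt\ \ge0 .$$

By Eq. (S9), this makes $R'=0$ and leaves $C'$ unchanged. It increases $M$, so all bounds remain valid. We may thus assume that $K'$ is lossless.

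*Returning to the original environment.* Put $P=\Sigma-M$ and $P'=\Sigma'-M$. They differ only in the hidden block, so they share $P_{xx}$, $U$, $F$ and $\Delta$. Losslessness of $K'$ means $U\Delta U^T=0$. By Eq. (S2),

$$\operatorname{sym}(FV')=UD'U^T\ge0,\qquad\operatorname{sym}(FV)=UDU^T>0 .$$

Test both relations on a left eigenvector of $F$. Since $V'>0$, the first shows that the eigenvalue has nonnegative real part. The second shows that this real part is not zero. Lyapunov's theorem now gives $V>0$, hence $P>0$. By Eq. (S3), $K=P^{-1}$ belongs to $\mathcal K_0$ and $C(K)=C'(K')$. This proves that no probe beats Eq. (7), or Eq. (8) for predictive targets.

Conversely, each $K\in\mathcal K_0$ gives a lossless $K'=(K^{-1}+\Sigma'-\Sigma)^{-1}$ with the same $M$ and the same cost. The optimum over $\mathcal K_0$ therefore equals the optimum of the objective defined by Eq. (S8) over $\{K'\in\mathcal K':C'(K')\le\ell\}$. This is a convex program.

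*Actively forced networks.* We show that every maximizer of $\mathcal I_\eta$ on the convex set $\{K\in\mathcal K:C(K)\le\ell\}$ is lossless. Theorem 1 then gives the upper bound in Eq. (8).

Rescale $x$ and $\eta$ so that $D=\mathbb 1$, which makes $A_{xx}$ symmetric. Write $A_{x\eta}=-\sigma$ and $A_{\eta\eta}=\gamma$, so that $\Sigma_{\eta\eta}=1/\gamma$. Let $e$ be the hidden unit vector.

Suppose that a maximizer has $R>0$. By convexity, it then minimizes $e^TK^{-1}e$ over all $J\ge0$ with $\operatorname{tr}J\le\ell$. Put $v=(\Sigma^{-1}+\ell)^{-1}e$. Since $J\le\ell\mathbb 1$, we have $e^TK^{-1}e\ge v_\eta$, with equality exactly when $Jv=\ell v$. The maximizer must therefore be $J=\ell vv^T/|v|^2$. Substituting in Eq. (S1) and using $\Sigma^{-1}v=e-\ell v$ gives

$$R=\frac{\ell v_\eta}{|v|^2}\big[(\gamma+\ell)v_\eta-\sigma^Tv_x-2\big]. \tag{S10}$$

Jensen's inequality for the concave function $t/(1+\ell t)$ gives $0<v_\eta\le1/(\gamma+\ell)$. Let $Q=(1+\ell\Sigma_{xx})^{-1}$. The accessible rows of $(1+\ell\Sigma)v=\Sigma e$ read $v_x=(1-\ell v_\eta)Q\Sigma_{x\eta}$. The accessible block of Eq. (2) gives

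$$\sigma^TQ\Sigma_{x\eta}=\operatorname{tr}\big[\Sigma_{xx}Q\,(A_{xx}-\Sigma_{xx}^{-1})\big].$$

Now $x$ is the sum of an equilibrium fluctuation with covariance $A_{xx}^{-1}$ and an independent response to $\eta$. Hence $\Sigma_{xx}\ge A_{xx}^{-1}$, the trace is nonnegative, and $\sigma^Tv_x\ge0$. Equation (S10) then gives $R<0$, a contradiction. This argument does not use minimality.

*Attainment.* In each case the value of the convex program is convex or concave in $\ell$, hence continuous for $\ell>0$. Apply Theorem 2 to lossless optimizers at budgets $\ell'<\ell$, and let $\ell'\to\ell$. ∎

### E. Proof of Theorem 4

Let $W=L^T\Sigma_\theta^{-1}L$ and $\Xi(\omega)=(A+i\omega)^{-1}B$. Then $\chi=L\Xi$ and $S_x=E^T\Xi+\Xi^*E$. The constant $\beta$ is positive by controllability. It is finite because $S_x>0$ and $\omega^2S_x\to2D_{xx}$. Its definition says that

$$\Xi^*W\Xi/\beta\le E^T\Xi+\Xi^*E\quad\text{for all }\omega .$$

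*The bound.* We use the Kalman–Yakubovich–Popov lemma [21]. For controllable $(A,B)$, with no eigenvalue of $A$ on the imaginary axis, it states that this frequency inequality is equivalent to the existence of a symmetric $Z$ with

$$ZB=E,\qquad A^TZ+ZA\ge W/\beta .$$

Stability gives $Z\ge0$. If $Zv=0$, the nonnegative form $A^TZ+ZA$ vanishes on $v$, so $ZAv=0$. Also $E^Tv=B^TZv=0$. Observability then forces $v=0$. Hence $\Sigma'=Z^{-1}$ defines an equivalent environment, and $\Sigma'W\Sigma'\le2\beta D'$.

Interpolate between $\Sigma$ and this $\Sigma'$ as in Sec. D. For $\epsilon>0$ and $\lambda<1$ close enough to one,

$$\Sigma^\lambda W\Sigma^\lambda\le(1+\epsilon)\lambda^2\Sigma'W\Sigma'+(1+\epsilon^{-1})(1-\lambda)^2\Sigma W\Sigma\le2\beta(1+\epsilon)D^\lambda .$$

Apply Theorem 1 in the environment $\lambda$, and bound the concave function $\mathcal I_\theta$ by its tangent at $J=0$. For a predictive target,

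$$I_\theta\le\tfrac12\operatorname{tr}(W\Sigma^\lambda J\Sigma^\lambda)\le\beta(1+\epsilon)\operatorname{tr}(D^\lambda J)\le\beta(1+\epsilon)\dot S .$$

Letting $\epsilon\to0$ proves Eq. (9) in this case.

For an actively forced network, use Eq. (S8) and $M\le\Sigma^\lambda J\Sigma^\lambda$. The same estimate gives $1-\mathcal E_\eta/\Sigma_{\eta\eta}\le2\beta\dot S$. Equations (7) and (8) have the same optimizer, so the information front is at most $-\frac12\log(1-2\beta\ell)$ for small $\ell$. The front is concave and vanishes at zero, so it is at most $\beta\ell$ everywhere.

*Sharpness.* Fix $\omega$ and $u$. Put $\zeta=\Xi(\omega)u$ and $X_1=\operatorname{Re}\zeta\zeta^*$. Since $A\zeta=Bu-i\omega\zeta$,

$$\operatorname{sym}(AX_1)=\operatorname{sym}\operatorname{Re}(Bu\zeta^*).$$

The linear part of Eq. (S1) therefore vanishes on $X_1$. Take $X=\epsilon X_1+\epsilon^{3/2}X^\circ$. By Eq. (S6), the corresponding $K$ lies in $\mathcal K$ for small $\epsilon$, with $R=O(\epsilon^{3/2})$. Moreover,

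$$C=\operatorname{tr}\big[\Sigma^{-1}\operatorname{sym}(AX)\big]=\tfrac\epsilon2u^*S_xu+O(\epsilon^{3/2}),\qquad\mathcal I_\theta=\tfrac\epsilon2\zeta^*W\zeta+O(\epsilon^{3/2}).$$

Theorem 2 gives probes whose ratio $I_\theta/\dot S$ is asymptotically at least the quotient in Eq. (9). ∎

### F. Proof of the Corollary

For Eq. (1), $B=(\nu,c)^T$, $AB=(1,\gamma c)^T$ and $\gamma\nu=(\gamma+\rho^2)/(1+\gamma)$. The model is observable, so it is minimal exactly when $\rho\ne1$. By Sec. D, we must minimize $P_{\eta\eta}$ over lossless matrices.

Write $P_{xx}=1/u$. Equations (S2) and (S3) give

$$V=\frac{\gamma+b^2}{\gamma+\sigma b},\qquad C=u-1+\sigma b,\qquad P_{\eta\eta}=V+\frac{b^2}{u},$$

with $\gamma+\sigma b>0$. The point $P=\Sigma$ has $u_0=1/\nu$, $b_0=c/\nu$ and $V_0=V(b_0)$. Increasing $u$ decreases $P$, so we may set $u=1+\ell-\sigma b$. Then

$$\sigma^2P_{\eta\eta}=\frac{\rho^2}{\gamma+\sigma b}+\frac{(1+\ell)^2}{1+\ell-\sigma b}-(1+\gamma+\ell), \tag{S11}$$

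which is strictly convex in $b$.

By a Schur complement, $K\ge\Sigma^{-1}$ holds exactly when $b=b_0$, or when $V<V_0$ and $u-u_0\ge(b-b_0)^2/(V_0-V)$. Since

$$V_0-V=\frac{(b-b_0)(\gamma c-b)}{\gamma+\sigma b},$$

this says that $b$ lies between $b_0$ and $b_\ell=\gamma c(1+\ell)/(\gamma\nu+\ell)$.

Write $b=\sigma\gamma/(\gamma+r)$. The two endpoints and the unconstrained minimizer of Eq. (S11) are

$$r_0=\rho^2,\qquad r_\ell=\frac{\rho^2+\ell}{1+\ell},\qquad r_*=\rho+\frac{\rho(\gamma+\rho)}{1+\ell}.$$

They satisfy

$$(1+\ell)(r_*-r_0)=\rho\,[1+\gamma-\ell(\rho-1)],\qquad(1+\ell)(r_*-r_\ell)=\rho(1+\gamma)-\ell(1-\rho).$$

For $\ell>\ell_c$ these have opposite signs, so $r_*$ is optimal. For $\ell\le\ell_c$ both are nonnegative, and the optimum is $\max(r_0,r_\ell)$. This is $r_0$ for $\rho\ge1$ and $r_\ell$ for $\rho<1$. Substitution in Eq. (S11) gives Eq. (10).

It remains to identify the designs and to cover $\rho=1$. The probe $\dot y=k(\alpha x-y)+\sqrt{2k}\,\xi_y$ of Ref. [3] has

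$$\dot S=\alpha^2\int\frac{k\omega^2S_x(\omega)}{k^2+\omega^2}\frac{d\omega}{2\pi}.$$

As $k\to\infty$, we have $\dot S\to\alpha^2$, and $y$ becomes $\alpha x$ plus unit Gaussian noise. This approaches the first branch, including the case $\rho=1$. At $k=1$ and $\alpha\to0$, the same probe has $I_\eta/\dot S\to c^2/(1+2\gamma+\rho^2)$, which gives the comparison in the main text. Finally, the average $\dot y=\ell(x-y)$ has $\langle y\eta\rangle=\ell c/(\gamma+\ell)$ and $\langle y^2\rangle=(\ell\nu+\sigma\langle y\eta\rangle)/(1+\ell)$. Its error is the second branch. ∎

### G. Proof of Theorem 5

The network forgets its initial state exponentially fast, so we work at stationarity. Let $q_y(z)=p(y|z)$. It is bounded away from zero, because the graph is connected and the rates are bounded above and below.

Given $z_0=z$, the past of the environment is $z_{-t}=e^{-\tilde At}z$ plus a process independent of $z$. Differentiate the probe's propagator with respect to $z$ by Duhamel's formula. Propagators are stochastic matrices and $e^{-\tilde At}$ is integrable, so all derivatives of $q$ are bounded. This justifies the integrations by parts below.

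Let $\mathcal L$, $\tilde{\mathcal L}$ and $\mathcal W$ be the generators of the environment, its time reversal and the jumps. Stationarity reads $\tilde{\mathcal L}q+\mathcal W^Tq=0$. Take $K=K_{z|y}$, so that $J=\langle\nabla\log q\,\nabla\log q^T\rangle$. Equation (S5) gives the bounds on information and error.

With $j_{yy'}=p(z,y)k_{yy'}(x)$, stationarity of $\langle\log q\rangle$ gives

$$\dot S=C(K)+\dot S_{\rm irr},\qquad \dot S_{\rm irr}=\frac12\sum_{y,y'}\int(j_{yy'}-j_{y'y})\log\frac{j_{yy'}}{j_{y'y}}\,dz\ge0 .$$

*The slack as a Dirichlet form.* For a function $w(z,y)$, stationarity of $\langle w^2\rangle$ gives

$$\mathcal D(w):=\Big\langle\nabla w^TD\nabla w+\frac12\sum_{y'}k_{yy'}(w_{y'}-w_y)^2\Big\rangle=-\langle w(\mathcal L+\mathcal W)w\rangle .$$

Let $a$ be hidden and $\phi=a\cdot\nabla\log q$. The rates are constant along $a$, so differentiating the stationary equation gives

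$$(\tilde{\mathcal L}+\mathcal W^T)(q\phi)=(\tilde Aa)\cdot\nabla q .$$

Multiply by $\phi$, sum over $y$, and average over the stationary law of $z$. The result is $\mathcal D(\phi)=-a^TJ\tilde Aa$. Since $\sum_yq_y=1$, we also have $\langle\phi|z\rangle=0$ and $\langle\nabla\phi\rangle=-Ja$. For $w=\phi+a^TJz$, Eq. (S1) then yields

$$\mathcal D(w)=a^TR(K)a,\qquad\langle w|z\rangle=a^TJz. \tag{S12}$$

In particular $K\in\mathcal K$.

*A current that cannot vanish.* Let $f=\sin z_i$. Stationarity of $\langle fw\rangle$ and one integration by parts give

$$-\langle w\,\mathcal Lf\rangle=\big\langle\nabla w\cdot[D\nabla f+f(Ds-Az)]\big\rangle+\langle f\,\mathcal Ww\rangle, \tag{S13}$$

where $s=-\nabla\log p$. Since $\langle s^TDs\rangle\le\dot S+\operatorname{tr}A$, the first term on the right is at most $c_1\sqrt{(1+\dot S)\mathcal D(w)}$ in absolute value, with $c_1$ depending only on $A$ and $D$.

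For the second term we use the Cauchy–Schwarz argument of Ref. [22], with the inequality $2(j-j')^2/(j+j')\le(j-j')\log(j/j')$:

$$|\langle f\,\mathcal Ww\rangle|=\frac12\Big|\sum_{y,y'}\int f\,(j_{yy'}-j_{y'y})(w_{y'}-w_y)\,dz\Big|\le\sqrt{\dot S_{\rm irr}\,\mathcal D(w)} .$$

By Eq. (S12) and Gaussian integration by parts, the left side of Eq. (S13) equals

$$a^TJ\Sigma A^T\langle\nabla f\rangle=e^{-\Sigma_{ii}/2}(A\Sigma Ja)_i .$$

This holds for every $i$, and $A\Sigma$ is invertible. Equation (11) follows.

*The gap.* Suppose that autonomous networks with $\dot S\le\ell$ approach $I^*(\ell)$ in the model of Eq. (1). By compactness, their matrices have a limit point $K$ that maximizes $\mathcal I_\eta$ on $\{K\in\mathcal K:C(K)\le\ell\}$. By Sec. D, $R(K)=0$. Equation (11) then forces $(K-\Sigma^{-1})e=0$, hence $b=b_0$. By Sec. F, this value is not optimal when $\rho<1$ or $\ell>\ell_c$, a contradiction. ∎
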